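# Limits of robust dose-response estimation using exposure data when the dose-exposure model is separable on an unknown scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure data from a randomized dose trial can reduce the variance of the estimated mean response at a tested dose. The method of Wang, Zhang and Tiwari does this without an exposure-response model, but it needs a dose-exposure model that is separable on a known scale. We study how much of the gain survives when exposure is an unknown increasing function of a known dose score plus a subject effect. The results are asymptotic, use no covariates, and assume that the true log density of the subject effect is concave with bounded curvature.

We derive the efficiency bound and show that rank adjustments approach it. We then consider the fraction $L_k$ of the variance explained by exposure that no estimator can remove at dose $k$, in the worst case over exposure-response relationships. We give an explicit lower bound for $L_k$ that depends only on the design and is the exact infimum over the densities considered. With $K$ equally allocated doses, $L_k\ge 2/K$, against $1/K$ for an observed subject effect, and the constant 2 is best possible. At an inner dose, $L_k<1$ if and only if its score is an integer affine combination of the other scores. For almost every spacing, $L_k=1$ however many doses are tested. Equal spacing and allocation over a fixed range give order $1/K$ at the central dose.

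## 1 Introduction

Dose selection rests on the mean responses at a few randomized doses, usually estimated from small groups. Wang et al. [2025a] proposed to improve these estimates with exposure data. They fit a separable dose-exposure (DE) model, take its residual as a control variable (CV), and adjust for the CV by analysis of covariance (ANCOVA). Their estimator is consistent whatever the exposure-response (ER) relationship. A companion paper quantifies the benefit under linear and probit ER models [Wang et al., 2025b].

This robustness does not extend to the DE model. A model that is separable for log concentration is not separable for concentration, and adjustment on the wrong scale can be inconsistent. With saturable kinetics or a nonlinear assay, the right scale may be hard to specify. We therefore ask how far the approach can be extended when both the scale and the ER relationship are unknown.

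With two doses, we show that no gain remains. With more doses, the exposure ranks satisfy identities that can be used for adjustment. Our main results concern the gain that can be guaranteed for every ER relationship, which is the natural criterion for a method that makes no ER assumption. We obtain a sharp trigonometric bound on this guarantee and an arithmetic criterion for it to be positive at an inner dose. Optimizing the bound at the centre of a symmetric design turns out to be Chowla's cosine problem. These statements are asymptotic and hold under Assumptions 1 and 2 below.

Section 2 gives the model and related work. Section 3 describes the adjustment, and Section 4 states the bounds. Section 5 evaluates them in examples. Proofs are in the Appendix.

## 2 Dose-exposure-response models and related work

### 2.1 Separability on an unknown scale

We observe $n$ independent copies of $(D,C,Y)$: dose, exposure and response. Dose $d_j$ is assigned with known probability $\pi_j>0$, for $j=1,\dots,K$. It has a known score $a_j$, such as dose or log dose, normalized so that $0=a_1<\dots<a_K=1$. A dose is *inner* if $1<j<K$. The target is $\mu_k=E(Y\mid D=d_k)$, and $\bar y_k$ is the corresponding sample mean.

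**Assumption 1:** $EY^2<\infty$, and at dose $d_j$,
$$C=\Psi(a_j+V). \tag{1}$$
Here $\Psi$ is continuous and strictly increasing, and $V$ is independent of $D$ with a positive continuous density $f$ on $\mathbb R$. Both $\Psi$ and $f$ are unknown.

Let $\mathcal M$ be the set of laws satisfying Assumption 1, let $P\in\mathcal M$ be the true law, and let $F$ be the distribution function of $V$. We take the median of $V$ to be zero. An unknown intercept and positive slope are absorbed by $\Psi$ and $f$. With log dose as the score, (1) covers the power model, and also any continuous, strictly increasing function of dose times a subject's bioavailability.

The law of $Y$ given $(D,C)$ is unrestricted. Since $(C,V)$ determines $D$, every such law can be written as $Y=g(C,\epsilon)$, where $\epsilon$ consists of $V$ and an independent uniform variable. Our lower bounds therefore hold even when dose is known to be a valid instrument.

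The next assumption is imposed on the true law only. It covers normal and logistic $V$.

**Assumption 2:** $W=-\log f$ is twice continuously differentiable, and $W''$ is nonnegative and bounded.

### 2.2 Covariate adjustment as a benchmark

Write $m_k(v)=E(Y\mid D=d_k,V=v)$. Let $\mathcal L$ be the Hilbert space of vectors $\phi=(\phi_1,\dots,\phi_K)$ of mean zero functions of $V$, with $\|\phi\|^2=\sum_j\pi_jE\phi_j(V)^2$. Define $b\in\mathcal L$ by $b_k=(m_k-\mu_k)/\pi_k$ and $b_j=0$ for $j\ne k$. The asymptotic variance of $\bar y_k$ is
$$\sigma_{0k}^2+\|b\|^2,\qquad \sigma_{0k}^2=E\,\mathrm{var}(Y\mid D=d_k,V)/\pi_k .$$
We call $\|b\|^2$ the explained variance.

If $V$ were observed, optimal adjustment would give $\sigma_{0k}^2+\pi_k\|b\|^2$ [Zhang et al., 2008]. It would thus leave the fraction $\pi_k$ of the explained variance, whatever $m_k$ is. This is the benchmark that the CV adjustment aims at.

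### 2.3 Control variables and transformation models

The variable $F(V)$ is the CV of Imbens and Newey [2009]. Equation (1) is a transformation model with unknown link and error law, which Horowitz [1996] estimated using a continuous regressor.

Levine [1968] characterized the families of curves that one transformation makes parallel, using a group of compositions of the curves and their inverses. The identities in Section 3 come from this idea. D'Haultfœuille and Février [2015] used such compositions, and the arithmetic of the shifts, to identify triangular models with discrete instruments. Arithmetic also governs the rates in boxcar deconvolution [Johnstone and Raimondo, 2004]. Chen and Santos [2018] showed in general that efficiency gains require local overidentification.

These works do not quantify the gain for $\mu_k$ under (1). To our knowledge, Propositions 2 and 3 below have no earlier counterpart.

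## 3 A rank adjustment for the dose-response relationship

Let $F_j$ be the distribution function of exposure at dose $d_j$, and put $G_{jl}=F_l\circ F_j^{-1}$. Under (1),
$$G_{jl}(F(v))=F(v+a_j-a_l). \tag{2}$$
A *closed chain* is a list of pairs $(j_1,l_1),\dots,(j_r,l_r)$ with $\sum_s(a_{j_s}-a_{l_s})=0$. By (2), the composition of the corresponding maps is the identity.

Let $\hat G_{jl}$ be the empirical version of $G_{jl}$. It depends on the exposures only through their ranks. We use two kinds of statistics.

- **Chain statistics.** For a closed chain and a rational $p\in(0,1)$, apply $\hat G_{j_1l_1},\dots,\hat G_{j_rl_r}$ in turn to $p$, and subtract $p$.
- **Walk statistics.** For each irrational $a_j$, start from $1/2$ and take $n$ steps. Apply $\hat G_{j1}$ when the current value is at most $1/2$, and $\hat G_{1K}$ otherwise. If these maps are used $n_+$ and $n_-$ times, the statistic is $(n_--a_jn_+)/n$. This is an empirical form of Poincaré's rotation number.

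All statistics and group means are set to zero if a dose group is empty. List the statistics in any fixed order as $U_1,U_2,\dots$. For a positive integer $J$, proceed as follows.

1. Compute $\bar y_k$ and $\mathbf U=(U_1,\dots,U_J)^\top$.
2. Form $n_0=\lfloor\sqrt n\rfloor$ disjoint blocks of $n_0$ subjects. In each, compute $Z=\sqrt{n_0}\,(\bar y_k^{\rm block}-\bar y_k,\ \mathbf U^{\rm block})$.
3. Estimate the limiting variance of $x^\top Z$ by $\{\mathrm{median}\,|x^\top Z|/\Phi^{-1}(3/4)\}^2$, where $\Phi$ is the standard normal distribution function. Using coordinate vectors and their pairwise sums for $x$ gives an estimate $\hat\Sigma$ of the limiting covariance matrix.
4. With $+$ denoting the Moore–Penrose inverse, set
$$\hat\mu_k^J=\bar y_k-\hat\Sigma_{yU}(\hat\Sigma_{UU}+J^{-1}I)^+\,\mathbf U .$$

Any consistent covariance estimate can replace steps 2 and 3. The procedure does not estimate $\Psi$, $f$ or the ER relationship.

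## 4 Asymptotic properties

Let $\mathcal B_n(M)$ consist of the laws $Q\in\mathcal M$ with $Q\ll P$ and $|dQ/dP-1|\le M/\sqrt n$. We measure an estimator sequence by its local asymptotic risk,
$$R(\hat\mu)=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal B_n(M)}E_Q\min\{n(\hat\mu-\mu_k(Q))^2,M\}.$$

Perturbing $V$ and $\Psi$ displaces the $j$th dose group in the direction
$$w_j(v)=u(v)+t(v+a_j),\qquad u,t\in C_c^\infty(\mathbb R). \tag{3}$$
The corresponding score is $Sw_j=-(fw_j)'/f$. Let $\mathcal S$ be the closure in $\mathcal L$ of these score vectors, and let $\Pi$ be the orthogonal projection onto $\mathcal S$.

**Proposition 1:** Part 1 below holds under Assumption 1, and parts 2 and 3 under Assumptions 1 and 2.

1. For each $J$, $\sqrt n(\hat\mu_k^J-\mu_k)$ converges in law to $N(0,\sigma_{kJ}^2)$, and $R(\hat\mu_k^J)=\sigma_{kJ}^2\le\sigma_{0k}^2+\|b\|^2$.
2. Every estimator sequence has $R(\hat\mu)\ge\sigma_{0k}^2+\|\Pi b\|^2$, and $\sigma_{kJ}^2$ tends to this bound as $J\to\infty$.
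3. If $K=2$, then $\Pi b=b$, so $\bar y_k$ is efficient. If $K\ge3$ and $m_k$ is monotone and nonconstant, then $\|\Pi b\|<\|b\|$.

The fraction of explained variance that cannot be removed is therefore $\|\Pi b\|^2/\|b\|^2$. Its worst value over ER relationships is
$$L_k=\sup_{m_k}\frac{\|\Pi b\|^2}{\|b\|^2},$$
where $m_k$ ranges over the nonconstant functions in $L^2(f)$. It depends on the design and on $f$. The value $L_k=1$ means that no fixed fraction of the explained variance can be removed for all ER relationships.

**Proposition 2:** Define
$$\Lambda_k=\sup_\omega\ \frac{2\pi_k\sum_j\pi_j\{1-\cos\omega(a_j-a_k)\}}{\sum_{j,l}\pi_j\pi_l\{1-\cos\omega(a_j-a_l)\}}, \tag{4}$$
where the supremum is over real $\omega$ with a positive denominator. Under Assumptions 1 and 2, for every design and every dose:

1. $L_k\ge\Lambda_k$.
2. If $f$ is logistic with scale $\tau$, then $L_k\to\Lambda_k$ as $\tau\to\infty$.

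Thus $\Lambda_k$ is the largest lower bound that depends on the design alone. It is approached when logistic variation between subjects is large relative to the dose range.

**Proposition 3:** Under Assumptions 1 and 2:

1. With equal allocation, $L_k\ge2/K$ for every spacing and every dose. For odd $K$, there are scores and a logistic $f$ such that equal allocation gives $KL_k\le2+O(K^{-1/2})$ at the central dose.
2. $L_k=1$ unless there are integers $r_j$, $j\ne k$, with
$$\sum_{j\ne k}r_j=1,\qquad \sum_{j\ne k}r_ja_j=a_k. \tag{5}$$
At an inner dose, (5) is also sufficient for $L_k<1$. For every $K$ and Lebesgue almost every choice of inner scores, $L_k=1$ at all doses.
3. With equal spacing and equal allocation, every inner dose satisfies
$$L_k\le\frac{B_f}{\min(k-1,K-k)},$$
where $B_f$ depends only on $f$.

For equal spacing, (5) holds at the inner doses exactly when $K\ge4$. Three doses therefore give some gain for each monotone nonconstant $m_k$, but four are needed for a guarantee over all $m_k$ at an inner dose.

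The proofs have three steps.

1. We linearize the rank statistics and show that their influence functions span a dense subspace of $\mathcal S^\perp$.
2. We bound $L_k$ below by perturbing $\Psi$ and $V$ with waves of the same frequency.
3. We bound $L_k$ above by using closed chains to control $w_k$ through the other dose groups.

## 5 Numerical examples

### 5.1 Three doses with normal errors

One simulation scenario of Wang et al. [2025a] has equally allocated doses $1,2,3$, with $C=D+V$ and $Y=D+1.5V+\varepsilon$. Here $V$ and $\varepsilon$ are independent standard normal. We keep these units and estimate $\mu_2$.

Suppose that $e^C$ is recorded, and that a straight line with intercept is fitted to it. The mean residual at the middle dose tends to $-e^{5/2}(e+e^{-1}-2)/3$. The regression slope of $Y$ on the residual at that dose tends to $1.5e^{-5/2}/(e-1)$. Linear ANCOVA with dose-specific slopes therefore has asymptotic bias $(1-e^{-1})/2\approx0.32$.

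Rank adjustment is unaffected by this change of scale. Since $G_{12}=G_{23}$, the two Mann–Whitney statistics for adjacent doses have the same expectation. Up to centring and a common factor, their difference has influence function
$$\big(\Phi(1-v),\ \ \Phi(1+v)-\Phi(1-v),\ \ -\Phi(1+v)\big).$$
The squared normalized Hermite coefficients of $\Phi(1+v)$ are proportional to $A_r=He_{r-1}(2^{-1/2})^2/(2^rr!)$, $r\ge1$. Adjusting for this one statistic removes the fraction
$$\frac{4A_1}{6\sum_{r\ \rm odd}A_r+2\sum_{r\ \rm even}A_r}\approx0.63$$
of the explained variance, against $2/3$ with $V$ observed. The variance ratios relative to $\bar y_2$ are $0.56$ and $0.54$.

The same design gives no gain for another response. Take scores $0,1,2$ and $u(v)=-t(v)=\cos\pi v$, which lie in the closure of (3). Then $w=(0,\,2\cos\pi v,\,0)$. Hence $\bar y_2$ is efficient when
$$m_2(v)=v\cos\pi v+\pi\sin\pi v,$$
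although observing $V$ would still remove two thirds of the explained variance.

### 5.2 More doses

Let $K=2N+1$, with equal allocation and scores $0,\pm x_1,\dots,\pm x_N$ before normalization. Put $\chi(\omega)=K^{-1}(1+2\sum_s\cos\omega x_s)$. At the central dose, the ratio in (4) is $2(1-\chi)/\{K(1-\chi^2)\}$. Therefore
$$\Lambda_k=\frac{1}{N+1+\min_\omega\sum_{s=1}^N\cos\omega x_s} \tag{6}$$
for distinct positive integers $x_s$.

For an inner dose among four equally spaced, equally allocated doses, the ratio in (4) is $(2+c)/\{2(2+2c+c^2)\}$, where $c=\cos(\omega/3)$. These formulas give Table 1.

*Table 1: Fraction of explained variance left at a most central dose, with equal spacing and allocation.*

| $K$ | 3 | 4 | 5 | 7 | large, odd |
|---|---|---|---|---|---|
| $V$ observed | 0.333 | 0.250 | 0.200 | 0.143 | $1/K$ |
| Unknown scale, $\Lambda_k$ | 1 | $(1+\sqrt2)/4\approx0.604$ | $8/15\approx0.533$ | 0.373 | $\approx2.555/K$ |

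The last constant is $2/(1+\min_x x^{-1}\sin x)$. It exceeds 2, so by Proposition 3 equal spacing does not minimize $\Lambda_k$ for large odd $K$.

## 6 Discussion

Under Assumptions 1 and 2, the known form of the DE model can be dropped, at a cost that depends on the design. With two doses the whole gain is lost. With many equally spaced and allocated doses, almost all of it is kept at the central dose, for every ER relationship. For almost every spacing, no fixed fraction is guaranteed.

Minimizing (6) over sets of $N$ positive integers is the cosine problem of Chowla [1965]. Our proof that the constant 2 is sharp uses the classical difference set example for that problem. In the other direction, Bedert [2025] and Jin et al. [2025] showed that the minimum in (6) is at most $-N^c$ for some $c>0$ and all large $N$. For these designs, $KL_k-2$ is therefore at least a constant multiple of $K^{c-1}$.

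The worst case should be read with care. Responses that approach it may oscillate rapidly in $V$, and Section 5.1 shows that a simple response can lose very little. The adjustment also relies on (1) with the correct scores, and can be inconsistent otherwise.

We have not treated covariates, a placebo group without exposure measurements, small samples, or the choice of $J$ from data. We do not claim that (5) is sufficient at the two end doses. When (5) holds and $f$ is fixed, we give bounds on $L_k$ rather than its exact value.

## 7 Appendix

Section 7.1 and the proof of Proposition 1(1) use only Assumption 1. The rest uses both assumptions.

### 7.1 Expansion of the rank statistics

For a closed chain $c$ started at $v_0=v$, put $v_s=v_{s-1}+a_{j_s}-a_{l_s}$ and
$$\ell_{c,v}(w)=\sum_s\{w_{j_s}(v_{s-1})-w_{l_s}(v_s)\}. \tag{7}$$
For an inner dose $j$, put
$$\ell_j(w)=\int_{-1}^0w_j-\int_{a_j-1}^0w_1-\int_{-1}^{a_j-1}w_K. \tag{8}$$
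Both functionals vanish on (3). In (7), each summand equals $u(v_{s-1})-u(v_s)$, and the sum telescopes. In (8), the integrals of $u$ cancel, and so do those of $t$.

Let $\tilde F_j$ be the empirical distribution function of $\Psi^{-1}(C)-a_j$ in group $j$, and put $\tilde w_j=-(\tilde F_j-F)/f$. By Donsker's theorem:

(E) $\sqrt n(\tilde F_j-F)$ is bounded in probability in the supremum norm. For every $\delta_n\to0$, its largest oscillation over intervals of length $\delta_n$ is $o_p(1)$.

Let $x=\tilde F_j^{-1}(F(v))$. Uniformly for $v$ in a compact set, (E) gives $x-v=O_p(n^{-1/2})$. It also bounds the jumps of $\tilde F_j$, so $\tilde F_j(x)-F(v)=o_p(n^{-1/2})$. Expanding $F$ gives $x=v+\tilde w_j(v)+o_p(n^{-1/2})$. Since $\hat G_{jl}(F(v))=\tilde F_l(x+a_j-a_l)$, we obtain, uniformly on compact sets,
$$F^{-1}\hat G_{jl}F(v)=v'+\tilde w_j(v)-\tilde w_l(v')+o_p(n^{-1/2}),\qquad v'=v+a_j-a_l. \tag{9}$$
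Iterating (9) and using (E), the chain statistic at $p=F(v)$ equals $f(v)\ell_{c,v}(\tilde w)+o_p(n^{-1/2})$.

For a walk statistic, write $a=a_j$, and let $v_s$ be $F^{-1}$ of the value after $s$ steps. By (9) and induction, all $v_s$ lie within $O_p(n^{-1/2})$ of $[-1,a]$. Define
$$e(v)=\begin{cases}\tilde w_j(v)-\tilde w_1(v+a),&v\le0,\\ \tilde w_1(v)-\tilde w_K(v-1),&v>0.\end{cases}$$
Summing (9) along the walk gives
$$(n_--an_+)/n=n^{-1}\sum_{s<n}e(v_s)+o_p(n^{-1/2}).$$

Modulo $1+a$, we have $v_{s+1}\equiv v_s+a+O_p(n^{-1/2})$ uniformly in $s$. For each nonzero integer $\nu$, it follows that
$$\big(e^{2\pi i\nu a/(1+a)}-1\big)\,n^{-1}\sum_{s<n}e^{2\pi i\nu v_s/(1+a)}=o_p(1).$$
The first factor is nonzero because $a$ is irrational. By Weyl's criterion, the empirical law of the $v_s$ converges weakly, in probability, to the uniform law on $[-1,a]$. By (E), $\sqrt n\,e$ is bounded and asymptotically equicontinuous on each side of zero within $[-2,2]$. Hence the walk statistic equals
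$$(1+a)^{-1}\int_{-1}^ae+o_p(n^{-1/2})=(1+a)^{-1}\ell_j(\tilde w)+o_p(n^{-1/2}).$$

In both cases $U=\ell_U(\tilde w)+o_p(n^{-1/2})$, where $\ell_U$ is a positive multiple of (7) or (8). Write $\ell_U(w)=\sum_j\int w_j\,d\nu_j$, with finite signed measures $\nu_j$ of compact support. Then $U$ is asymptotically linear with the bounded influence function $\phi_U\in\mathcal L$ given by
$$\phi_{U,j}(x)=-\frac1{\pi_j}\int\frac{1\{x\le v\}-F(v)}{f(v)}\,d\nu_j(v). \tag{10}$$

Now let $Q_n\in\mathcal B_n(M)$. Under $Q_n$, the distribution functions of $\Psi^{-1}(C)-a_j$ in the dose groups satisfy (E) deterministically. The same expansions therefore apply to the statistics computed from these distribution functions. Because $Q_n\in\mathcal M$, (2) shows that the chain statistics so computed are zero and the walk statistics are $O(1/n)$. Thus
$$E_{Q_n}\phi_U=o(n^{-1/2}). \tag{11}$$

### 7.2 The space of scores

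Let $H$ be the space of locally absolutely continuous functions $y$ with $\|y\|_H^2=E\{y(V)^2+y'(V)^2\}<\infty$. Truncation and mollification show that $C_c^\infty$ is dense in $H$. Convergence in $H$ implies locally uniform convergence.

For $y\in C_c^\infty$, integration by parts gives
$$E(Sy)^2=Ey'^2+EW''y^2. \tag{12}$$
A log-concave density on the line satisfies the Poincaré inequality $\mathrm{var}\,y\le B\,Ey'^2$ for some finite $B$ [Bobkov, 1999]. Also $EW''>0$, and
$$(Ey)^2EW''\le2EW''y^2+2\|W''\|_\infty\mathrm{var}\,y .$$
So (12) is equivalent to $\|y\|_H^2$, with constants depending only on $f$.

If $\phi$ is orthogonal to the range of $S$, then $\int\phi\,(fy)'=0$ for all $y\in C_c^1$, so $\phi$ is constant. Hence $S$ is an isomorphism of $H$ onto the mean zero functions in $L^2(f)$. By continuity from $C_c^\infty$,
$$E[1\{V\le v\}\,Sy(V)]=-f(v)y(v). \tag{13}$$
Together with (10), this gives $\langle\phi_U,Sw\rangle=\ell_U(w)$ for $w\in H^K$.

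When $xr\ge0$, convexity gives $W(x+r)-W(x)\ge W(r)-W(0)$. Since $f$ is integrable, $W$ grows at least linearly in both directions. So there are $B,\kappa>0$ with
$$f(x+r)\le Be^{-\kappa|r|}f(x)\qquad(xr\ge0). \tag{14}$$

Let $\mathcal T$ be the closure of (3) in $H^K$, so that $\mathcal S=S\mathcal T$. By truncation and mollification, $\mathcal T$ contains $(u+t(\cdot+a_j))_j$ whenever $u$ and all the $t(\cdot+a_j)$ belong to $H$.

**Lemma 1:** A vector $w\in H^K$ lies in $\mathcal T$ if and only if $\ell_U(w)=0$ for every statistic $U$. If $K=2$, then $\mathcal T=H^2$.

*Proof.* The functionals are continuous and vanish on (3), which proves necessity.

For any $w\in H^K$, put $y=w_K-w_1$ and
$$t(x)=(x-\lfloor x\rfloor)y(0)+\sum_{s\ge1}y(x-s)1\{x-s\ge0\}-\sum_{s\ge0}y(x+s)1\{x+s<0\}.$$
This function is locally absolutely continuous and satisfies $t(x+1)-t(x)=y(x)$. Set $x=v+a_j$. By (14), the $s$th term of either sum has $L^2(f)$ norm $O(e^{-\kappa s/2})\|y\|_H$. The same holds with $y'$ in place of $y$. So $t(\cdot+a_j)\in H$ for every $j$.

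Subtracting $(w_1-t+t(\cdot+a_j))_j\in\mathcal T$ from $w$ reduces the problem to the case $w_1=w_K=0$. This settles $K=2$.

Suppose now that all $\ell_U(w)$ vanish. By continuity, (7) vanishes at every starting point. The chain $(j,1),(l,1),(1,j),(1,l)$ gives
$$w_l(v+a_j)-w_l(v)=w_j(v+a_l)-w_j(v). \tag{15}$$
Taking $l=K$ shows that each $w_j$ has period one.

Fix an integer $\nu$. Let $\hat w_j$ be the $\nu$th Fourier coefficient of $w_j$, and put $\xi_j=e^{2\pi i\nu a_j}-1$. By (15), $\hat w_j\xi_l=\hat w_l\xi_j$. Moreover, $\xi_j=0$ implies $\hat w_j=0$:

- If $a_j=r/q$ is rational, the chain with $q$ steps $(j,1)$ followed by $r$ steps $(1,K)$ gives $\sum_{s=0}^{q-1}w_j(v+sa_j)=0$. Hence $q\hat w_j=0$.
- If $a_j$ is irrational, then $\nu=0$, and $\hat w_j=\ell_j(w)=0$.

So $(\hat w_j)_j$ is a multiple of $(\xi_j)_j$. Each symmetric Fourier partial sum of $w$ therefore has the form $(t(\cdot+a_j)-t)_j$ for a real trigonometric polynomial $t$, and lies in $\mathcal T$. These sums and their derivatives converge in $L^2[0,1]$. They converge in $H^K$ because $\sum_{s\in\mathbb Z}f(v+s)$ is bounded, by (14). ∎

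### 7.3 Proof of Proposition 1

*Part 1.* The influence function of $\bar y_k$ is $\psi=1\{D=d_k\}(Y-\mu_k)/\pi_k$. It is the sum of $b$ and a term of variance $\sigma_{0k}^2$ that has mean zero given $(D,C)$.

Let $Q_n\in\mathcal B_n(M)$. The likelihood ratio of the sample has second moment at most $(1+M^2/n)^n$, so $Q_n^n$ is contiguous to $P^n$. By Section 7.1, (11) and the Lindeberg theorem, $\sqrt n(\bar y_k-\mu_k(Q_n),\mathbf U)$ converges under $Q_n$ to a centred normal law. Its covariance $\Sigma$ is that of $(\psi,\phi_{U_1},\dots,\phi_{U_J})$ under $P$.

The blocks are independent and identically distributed, and $\sqrt{n_0}(\bar y_k-\mu_k)=o_p(1)$. So the empirical law of $Z$ converges to $N(0,\Sigma)$, and $\hat\Sigma\to\Sigma$ in probability under $P$, hence also under $Q_n$.

It follows that $\sqrt n(\hat\mu_k^J-\mu_k(Q_n))$ converges to a centred normal law with variance
$$\sigma_{kJ}^2=\sigma_{0k}^2+\Big\|b-\sum_{s\le J}\lambda_s\phi_{U_s}\Big\|^2,$$
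where $\lambda$ minimizes $\|b-\sum_s\lambda_s\phi_{U_s}\|^2+|\lambda|^2/J$. Comparison with $\lambda=0$ gives the stated inequality. Since $Q_n$ was arbitrary, $R(\hat\mu_k^J)=\sigma_{kJ}^2$.

*Part 2.* By Lemma 1, the closed span of the $\phi_U$ is $\mathcal S^\perp$. Hence $\sigma_{kJ}^2\to\sigma_{0k}^2+\|\Pi b\|^2$.

For the lower bound, take $u,t$ as in (3), and a bounded $h(D,C,Y)$ with mean zero given $(D,C)$. Replace $V$ by $V+\epsilon u(V)$ and $\Psi(x)$ by $\Psi(x+\epsilon t(x))$. Multiply the conditional law of $Y$ given $(D,C)$ by $1+\epsilon h$. For small $\epsilon$, this defines $Q_\epsilon\in\mathcal M$.

The exposure densities on the original latent scale change only on a compact set. A change of variables gives, uniformly,
$$dQ_\epsilon/dP=1+\epsilon s+O(\epsilon^2),$$
where $s=Sw_j(V)+h$ in group $j$. Also $\mu_k(Q_\epsilon)=\mu_k+\epsilon E\psi s+O(\epsilon^2)$.

We apply the local asymptotic minimax theorem [van der Vaart, 1998, Theorem 8.11]. For a one-parameter family that is differentiable in quadratic mean, with information $I>0$ and target derivative $\dot\mu$, it bounds the local maximal risk under any bowl-shaped loss below by the expected loss of $N(0,\dot\mu^2/I)$. Using truncated squared loss and letting the truncation grow, we obtain $R(\hat\mu)\ge(E\psi s)^2/Es^2$. The supremum over $s\ne0$ is the squared norm of the projection of $\psi$ onto the closure of these scores, namely $\sigma_{0k}^2+\|\Pi b\|^2$.

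*Part 3.* The case $K=2$ follows from Lemma 1. For $K\ge3$, write $b=Sw$, so that $w_j=0$ for $j\ne k$. If $m_k$ is monotone and nonconstant, (13) shows that $w_k$ is everywhere positive or everywhere negative. Then $\ell_j(w)\ne0$, taking $j=k$ if dose $k$ is inner and any inner $j$ otherwise. Since (8) vanishes on $\mathcal T$, we have $b\notin\mathcal S$. ∎

### 7.4 Proof of Proposition 2

Let $E_k$ be the projection of $\mathcal L$ onto its $k$th component. Then $L_k=\|\Pi E_k\|^2=\|E_k\Pi\|^2$. So $L_k$ is the smallest constant for which
$$\pi_kE(Sw_k)^2\le L_k\sum_j\pi_jE(Sw_j)^2\qquad(w\in\mathcal T). \tag{16}$$
To bound it above, it suffices to consider $w$ of the form (3).

*Part 1.* For $x\in\mathbb C^K$, write $|x|_\pi^2=\sum_j\pi_j|x_j|^2$. Put $z(\omega)=(e^{i\omega a_j})_j$ and $\chi=\sum_j\pi_jz_j(\omega)$.

If $x\in\mathrm{span}\{\mathbf 1,z(\omega)\}$, the real and imaginary parts of $(x_je^{i\omega v})_j$ lie in $\mathcal T$. Apply (16) to both, add, and divide by $E|Se^{i\omega V}|^2>0$. This gives $\pi_k|x_k|^2\le L_k|x|_\pi^2$.

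When $|\chi|<1$, the span has the orthonormal basis $\mathbf 1$ and $(z-\chi\mathbf 1)/\sqrt{1-|\chi|^2}$. The maximum of $\pi_k|x_k|^2/|x|_\pi^2$ on the span is therefore
$$\pi_k\Big(1+\frac{|z_k-\chi|^2}{1-|\chi|^2}\Big)=\frac{2\pi_k\{1-\mathrm{Re}(\bar z_k\chi)\}}{1-|\chi|^2}.$$
This is the ratio in (4), so $L_k\ge\Lambda_k$.

*Part 2.* Let $\mathcal R=\{r\in\mathbb Z^K:\sum_jr_j=0,\ \sum_jr_ja_j=0\}$. By Kronecker's theorem, the closure of $\{z(\omega):\omega\in\mathbb R\}$ is
$$\mathbb G=\Big\{z:\ |z_j|=1\text{ for all }j,\ \ z_1=1,\ \ \prod_jz_j^{r_j}=1\text{ for all }r\in\mathcal R\Big\}.$$
Put $q(x)=\pi_k|x_k|^2-\Lambda_k|x|_\pi^2$. By the calculation in part 1 and continuity,
$$q(x)\le0\quad\text{whenever } z\in\mathbb G\text{ and }x\in\mathrm{span}\{\mathbf 1,z\}. \tag{17}$$

On $(x_je^{i\omega v})_j$, the functional (7) equals $A_c(z(\omega),x)e^{i\omega v}$, where $A_c$ is linear in $x$ and a Laurent polynomial in $z$. We select finitely many closed chains.

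- For all $j,l$, take $(j,1),(l,1),(1,j),(1,l)$. Here $A_c=(z_j-1)(x_l-x_1)-(z_l-1)(x_j-x_1)$.
- For each $r$ in a basis of $\mathcal R$, take a chain in which $j$ occurs $\max(r_j,0)$ times as a first entry and $\max(-r_j,0)$ times as a second entry. Here $A_c(\mathbf 1,x)=\sum_jr_jx_j$.

We claim that $q(x)\le0$ whenever $z\in\mathbb G$ and all the selected $A_c(z,x)$ vanish.

If $z\ne\mathbf 1$, the first family forces $x\in\mathrm{span}\{\mathbf 1,z\}$, and (17) applies.

If $z=\mathbf 1$, the second family gives $\sum_jr_jx_j=0$ for all $r\in\mathcal R$. Since $q(x)=q(\mathrm{Re}\,x)+q(\mathrm{Im}\,x)$, we may take $x$ real. Then $z^\epsilon=(e^{i\epsilon(x_j-x_1)})_j$ lies in $\mathbb G$, and
$$x=\lim_{\epsilon\to0}\{x_1\mathbf 1+(z^\epsilon-\mathbf 1)/(i\epsilon)\}.$$
So (17) again gives the claim.

Fix $\eta>0$. On the compact set where $z\in\mathbb G$, $|x|_\pi=1$ and $q(x)\ge\eta$, the claim shows that $\sum_c|A_c|^2$ is bounded away from zero. By homogeneity, there is a constant $B_\eta$ such that
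$$q(x)\le\eta|x|_\pi^2+B_\eta\sum_c|A_c(z,x)|^2\qquad(z\in\mathbb G,\ x\in\mathbb C^K). \tag{18}$$

Let $\rho>0$ be a weight with $|(\log\rho)'|\le2/\tau$, where $\tau\ge1$. Take $w$ of the form (3), and set $y=\rho^{1/2}w$. The selected chains involve finitely many shifts, and over each shift $\rho^{1/2}$ changes by a factor $1+O(1/\tau)$. Since $\ell_{c,v}(w)=0$,
$$\int|\ell_{c,v}(y)|^2dv=O(\tau^{-2})\int|y(v)|_\pi^2\,dv,$$
with a constant depending only on the design.

Apply (18) with $z=z(\omega)$ and $x$ equal to the Fourier transform of $y$ at $\omega$. Integrating over $\omega$ and using Plancherel's theorem gives
$$\pi_k\int w_k^2\rho\le\{\Lambda_k+\eta+B_\eta O(\tau^{-2})\}\sum_j\pi_j\int w_j^2\rho. \tag{19}$$

For the logistic density, $|W'|\le1/\tau$ and $W''=2f/\tau$. So (19) applies to $w$ with $\rho=fW''$. It also applies to $w'$, which is again of the form (3), with $\rho=f$. Adding the two inequalities and using (12) and (16) yields $\limsup_{\tau\to\infty}L_k\le\Lambda_k+\eta$. Now let $\eta\to0$. ∎

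### 7.5 Proof of Proposition 3

*Part 1.* For every $\omega$, the numerator in (4) is at most $\Lambda_k$ times the denominator. Average this inequality over $\omega\in[0,T]$ and let $T\to\infty$. Since the scores are distinct,
$$2\pi_k(1-\pi_k)\le\Lambda_k\Big(1-\sum_j\pi_j^2\Big).$$
With equal allocation, this gives $L_k\ge\Lambda_k\ge2/K$.

Let $K=2N+1$, and let $r$ be the largest integer with $r(r-1)/2\le N$. The differences $2^s-2^{s'}$, $1\le s'<s\le r$, are distinct, and
$$r+2\sum_{s'<s}\cos\omega(2^s-2^{s'})=\Big|\sum_{s=1}^re^{i\omega2^s}\Big|^2\ge0.$$
Add fewer than $r$ further positive integers to obtain distinct $x_1,\dots,x_N$. Then $\sum_s\cos\omega x_s\ge-3r/2$ for all $\omega$. Since $r=O(\sqrt N)$, (6) gives $K\Lambda_k\le2+O(K^{-1/2})$. By Proposition 2, some logistic density has $L_k\le\Lambda_k+K^{-2}$.

*Part 2.* The $k$th coordinates of the vectors in $\mathcal R$ form a subgroup $r\mathbb Z$ with $r\ge0$. Condition (5) says that $r=1$.

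Suppose that $r\ne1$. Choose $\zeta\ne1$ on the unit circle with $\zeta^r=1$. Let $z'$ have $k$th entry $\zeta$ and all other entries one. Then $z=z'/z'_1$ lies in $\mathbb G$, and $\mathrm{span}\{\mathbf 1,z\}$ contains the $k$th coordinate vector. By (17), $\Lambda_k\ge1$, so $L_k=1$. For almost every design, $a_2,\dots,a_K$ are rationally independent. Then $\mathcal R=\{0\}$, and this argument applies to every dose.

Conversely, suppose that (5) holds at an inner dose, and let $w$ be of the form (3). We have
$$t(x+a_j)-t(x)=w_j(x)-w_1(x). \tag{20}$$
By (5), there is a finite path from $0$ to $a_k$ with steps $\pm a_j$, $j\ne k$. Summing (20) along this path, translated by $v$, writes $w_k(v)$ as a finite sum of terms $\pm w_j(v+x)$ with $j\ne k$. Each shift $x$ is zero or the left endpoint of a step.

Precede the path by many steps $-1$ and follow it by equally many steps $+1$. This is allowed because $a_K=1$ and $k\ne K$, and it makes all shifts nonpositive. Reversing the signs of the added steps gives a second formula in which all shifts are nonnegative. Both formulas also hold for derivatives.

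By (14) and the continuity of $f$, for each $X>0$ there is a constant $B_X$ with
$$f(v)\le B_Xf(v+x)\qquad(vx\le0,\ |x|\le X). \tag{21}$$
Use the first formula for $v\ge0$ and the second for $v<0$. Then (21) gives $\|w_k\|_H^2\le B\sum_{j\ne k}\|w_j\|_H^2$, with $B$ independent of $w$. The norm equivalence in Section 7.2 and (16) give $L_k<1$.

*Part 3.* Put $\delta=1/(K-1)$ and $r=\lfloor\min(k-1,K-k)/2\rfloor$. If $r=0$, the claim follows from $L_k\le1$.

Otherwise, for $1\le s\le r$, substitution in (3) verifies
$$w_k(v)=w_{k\pm s}(v)+w_{k\pm s}(v\mp s\delta)-w_{k\pm2s}(v\mp s\delta).$$
Use the upper signs for $v\ge0$ and the lower signs for $v<0$. By (21) with $X=1$ and the norm equivalence,
$$E(Sw_k)^2\le B\sum_{j\in\{k\pm s,\,k\pm2s\}}E(Sw_j)^2,$$
where $B$ depends only on $f$. Average over $s=1,\dots,r$. Each index $j$ occurs at most twice, so (16) with equal allocation gives
$$L_k\le\frac{2B}{r}\le\frac{6B}{\min(k-1,K-k)}.\qquad∎$$
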